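# The Cost of Precision in Approximate Partial Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate partial order reduction of Fan, Huang and Mitra over-approximates reach sets by one ball for each class of $\varepsilon$-equivalent traces. Its precision theorem lets $\varepsilon$ tend to zero, which eventually leaves only exactly commuting actions independent. We keep $\varepsilon$ fixed and bound the cost of shrinking the balls. For $k$ actions with a common Lipschitz constant in a Euclidean norm, and horizon $T$, we give a sound deterministic algorithm that divides the reordering part of every radius by any $F\ge1$. It keeps $\exp(O(kF^2\log^7T))$ executions per class and initial ball, whatever the dimension, the Lipschitz constant and the independence relation. In high dimension, every algorithm with black-box access to the actions needs $\exp(\Omega(F^2))$ evaluations in the worst case, for $F$ between a constant and $\sqrt T$. In the $\ell_1$ and $\ell_\infty$ norms, $F=16$ already needs $\exp(\Omega(T))$. We also treat the other $\ell_\nu$ norms, and give a bound for arbitrary norms and discrepancy functions. The radii bound the approximation error when guards depend only on discrete variables. For general closed guards they bound it relative to enlarged guards, and the error tends to zero with the radii at fixed $\varepsilon$.

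## 1 Introduction

A concurrent system can schedule its actions in exponentially many orders. Partial order reduction avoids examining schedules that differ only in the order of commuting actions [6, 8]. Numerical actions often commute only up to a small error, and Fan, Huang and Mitra [5] extended the reduction to them. They call two actions $\varepsilon$-independent if exchanging them moves the resulting state by at most $\varepsilon$. Their algorithm simulates one trace from each class of $\varepsilon$-equivalent traces and puts a ball around its last state. They prove that the balls cover the reach set, and that the cover becomes arbitrarily precise as $\varepsilon$ and the initial radius $\delta$ tend to zero [5, Theorems 1 and 2].

This precision is obtained by giving up the approximate reduction. There are finitely many actions, so for small $\varepsilon$ only exactly commuting pairs remain independent. Example 2 below shows that the only alternatives may be a radius linear in the horizon and an exhaustive exponential search.

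We keep $\varepsilon$ fixed and allow several representatives per class. Let $k$ be the number of actions and $T$ the horizon. For Lipschitz actions, the radius in [5] is the sum of a term due to $\delta$ and a term due to reordering. Let $\omega$ be the largest reordering term assigned to a trace of a given class. With a common Lipschitz constant, all traces of the class get the same term. Our main result is that **in a Euclidean norm, $\omega$ can be replaced by $\omega/F$ using $\exp(O(kF^2\log^7T))$ representatives per class.**

The table gives the full results (Theorems 1–4), per initial ball. The parameters $F,K\ge1$ are chosen by the user, and in the first two rows one of them may be infinite. The number $\lambda\ge1$ bounds the Lipschitz constants, and $\varepsilon_T$ bounds the effect of one swap after at most $T$ further actions.

| Setting | Reordering radius, at most | Log of representatives per class | Lower bound on log of evaluations |
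|---|---|---|---|
| Euclidean norm, Lipschitz actions | $\omega/F+\varepsilon\lambda^TT^2/K$ | $O(k\min\{F^2,K^{2/3}\}\log^7T)$ | $\Omega(\min\{F^2,K^{2/3},T\})$ |
| $\ell_\nu$ with $1<\nu<\infty$, Lipschitz actions, $p=\min\{\nu,2\}$ | the same | $k\min\{F^{\frac p{p-1}},K^{\frac p{2p-1}}\}\,T^{o(1)}$ | $\Omega(\min\{F^{\frac p{p-1}},K^{\frac p{2p-1}},T\})$ |
| Any norm, any discrepancy functions | $\varepsilon_TT^2/K$ | $O(kK)$ | $\Omega(\min\{K,T\})$ in $\ell_1,\ell_\infty$ |

The upper bounds do not depend on the dimension. The lower bounds hold in sufficiently high dimension, once $F,K,T$ exceed suitable constants. They apply to all black-box algorithms, on systems with three nonexpansive actions whose valid traces of length $T$ form a single class. Thus the exponents of $F$ and $K$ are optimal. We do not claim optimality of the factors depending on $k$ and $T$.

The main step is to cover the last states of a class by few balls. We split a trace recursively and record the split at only a few randomly chosen places, amplifying their effect to compensate for the rest. In a Euclidean norm the errors of consecutive pieces then add in squares, even through nonlinear actions. Randomness is used only in this proof.

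*Related work.* The closest work is [5], from which we take the model, the notion of independence, the radius $\omega$ and the breadth-first exploration. We know of no later quantitative form of its precision theorem. For exact independence, hardness of near-optimal reduction is proved in [9]. Grid abstractions such as [7] achieve a prescribed precision without independence, at a cost exponential in the dimension. They may be preferable in low dimension.

Several of our tools are classical. Bounding covering numbers by sampling is Maurey's empirical method [13], which is applied to layered networks in [1]. Dropping a correction at random and reweighting it is the Russian roulette device of Monte Carlo simulation; see [14] for a multilevel form. We nest this device inside compositions of nonlinear actions. Section 4.1 adapts the grid coding of functions from [11]. The algorithm combines list trimming, familiar from approximation schemes such as [10], with a binary schedule as in [2]. The lower bound hides a bump in a Lipschitz function, as is standard in oracle complexity [12].

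## 2 Preliminaries

*Notations.* Throughout, $T\ge2$, $\varepsilon>0$ and $L=1+\lfloor\log_2T\rfloor$. A *trace* is a finite sequence of actions. The factor of a trace $\tau$ in positions $i+1,\dots,j$ is $\tau(i,j]$, and $\#_a\tau$ is the number of occurrences of $a$ in $\tau$.

### 2.1 Transition systems

We use the model of [5]. A state consists of a *location* from a finite set and a continuous part from a finite-dimensional normed space. Distances and affine combinations are formed only between states with the same location, using their continuous parts. We write $\mathcal B_r(\cdot)$ for the union of the closed $r$-balls around a state or set of states.

The initial set $\Theta$ is compact. Each of the $k$ actions $a\in A$ is a map defined on all states and has a closed set $\mathit{guard}(a)$. The location of $a(q)$ depends only on that of $q$. We write $q\cdot\tau$ for the result of applying $\tau$ to $q$ from left to right, ignoring guards.

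For $r\ge0$, the execution of $a_1\dots a_t$ from $q\in\Theta$ is *$r$-valid* if $\mathcal B_r(q\cdot a_1\dots a_{i-1})$ meets $\mathit{guard}(a_i)$ for every $i$. The last states of these executions form $\mathsf{Reach}^r(\Theta,t)$. The case $r=0$ gives the *valid* executions and the reach set $\mathsf{Reach}(\Theta,t)$. If guards depend only on locations, then $\mathsf{Reach}^r=\mathsf{Reach}$.

**Example 1 (Rounds).** Fix integers $m,h\ge1$, unit vectors $f_0,\dots,f_{m-1}$ and a $1$-Lipschitz map $\varphi$. Put $f_m=0$. Locations are triples $(j,i_a,i_b)$ with $0\le j\le m$ and $0\le i_a,i_b\le h$, and the continuous part is $x$. Initially everything is zero. There are three actions.

- Action $a$ has guard $j<m\wedge i_a<h$. It sets $i_a:=\min\{i_a+1,h\}$ and $x:=x+i_bf_j$.
- Action $b$ has guard $j<m\wedge i_b<h$. It sets $i_b:=\min\{i_b+1,h\}$.
- Action $c$ has guard $j=m\vee i_a=i_b=h$. It first sets $x:=\varphi(x)$ if $j=m-1$. It then sets $j:=\min\{j+1,m\}$ and $i_a:=i_b:=0$.

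Each of the $m$ rounds interleaves $a^h$ with $b^h$ and ends with $c$. Afterwards only $c$ is enabled.

### 2.2 Discrepancy functions

Each action has a continuous *discrepancy function* $\beta_a$, with $\beta_a(0)=0$ and $|a(q)-a(q')|\le\beta_a(|q-q'|)$. Put
$$\beta(r)=\max_{a\in A}\max_{0\le r'\le r}\beta_a(r'),\qquad \varepsilon_T=\max_{0\le i\le T}\beta^i(\varepsilon),$$
where $\beta^i$ is the $i$-th iterate.

The actions are *Lipschitz* if $\beta_a(r)=\lambda_ar$ with $\lambda_a>0$. They may be contracting or expanding. In this case $\lambda_\tau$ is the product of the constants along $\tau$, and $\lambda=\max\{1,\max_a\lambda_a\}$.

### 2.3 Smooth norms

**Definition 1.** Let $1<p\le2$ and $S\ge1$. A norm is *$(p,S)$-smooth* if
$$\mathbb E|x+\xi|^p\le|x|^p+S\,\mathbb E|\xi|^p$$
for every vector $x$ and every finitely valued random vector $\xi$ of mean zero. We put $p'=p/(p-1)$ and $\alpha=p/(2p-1)$.

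A Euclidean norm, meaning one given by an inner product, is $(2,1)$-smooth. For $2\le\nu<\infty$, Lemma 2.1 of [4] bounds $\|x+y\|_\nu^2$ by $\|x\|_\nu^2+(\nu-1)\|y\|_\nu^2$ plus a term linear in $y$. So $\ell_\nu$ is $(2,\nu-1)$-smooth. For $1<\nu\le2$, the derivative of $|t|^\nu$ is $(\nu-1)$-Hölder with constant $2\nu$. Integrating and summing over coordinates shows that $\ell_\nu$ is $(\nu,2)$-smooth.

Put $\Gamma=1$ if $(p,S)=(2,1)$, and $\Gamma=3S$ otherwise. If $\chi$ is a Bernoulli variable with mean $\eta\in(0,1]$, then
$$1+S\,\mathbb E|\chi/\eta-1|^p\le\Gamma^p\eta^{1-p}.\tag{1}$$
Indeed, the expectation is $\eta^{1-p}(1-\eta)^p+1-\eta$. This equals $1/\eta-1$ for $p=2$, and is always at most $2\eta^{1-p}$.

## 3 Independent actions and the reordering radius

### 3.1 Equivalent traces

**Definition 2** ([5]). Distinct actions $a,b$ are *$\varepsilon$-independent* if, for every state $q$, the states $q\cdot ab$ and $q\cdot ba$ have the same location and are within distance $\varepsilon$. Traces are *$\varepsilon$-equivalent*, written $\tau\equiv\tau'$, if swaps of adjacent independent actions turn one into the other.

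Equivalent traces lead from a given location to the same location. The *events* of a trace are the pairs $(a,j)$, standing for the $j$-th occurrence of $a$. Order two events as they appear whenever their actions are not independent, and let $\prec$ be the transitive closure. Incomparable events are *concurrent*. For equivalent traces, $\mathrm{inv}(\tau,\tau')$ is the number of pairs of events that they list in opposite orders. The following facts are standard [3].

**Proposition 1.** (i) The traces equivalent to $\tau$ are the linear extensions of its order $\prec$. Each such $\tau'$ is obtained from $\tau$ by $\mathrm{inv}(\tau,\tau')$ swaps.

(ii) The order of a factor of $\tau$ is the restriction of $\prec$. Hence, if $\tau=u_1\dots u_N$, the class of $\tau$ and the counts $\#_au_i$ determine the classes of all $u_i$.

*Proof.* A swap preserves $\prec$. Conversely, a linear extension $\tau'\ne\tau$ reverses some pair that is adjacent in $\tau$. That pair is concurrent, hence independent, and swapping it removes one inversion. For (ii), a chain between two events of a factor stays inside the factor, and the counts determine which events each factor contains. ∎

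### 3.2 The reordering radius

Suppose the actions are Lipschitz. Let $\omega_0$ vanish on the empty trace, and set
$$\omega_0(\tau a)=\lambda_a\omega_0(\tau)+\varepsilon\sum_{i=0}^{d-1}\mu^i.\tag{2}$$
Here $d$ is the number of events concurrent with the last event of $\tau a$, and $\mu$ is the largest Lipschitz constant in $\tau a$.

The "earliest equivalent position" of an event in [5] is its number of predecessors. So (2) is the recursion of [5, Algorithm 1], and the radius assigned there to $\tau$ is $\lambda_\tau\delta+\omega_0(\tau)$.

**Definition 3.** The *reordering radius* of $\tau$, or of its class, is $\omega(\tau)=\max_{\tau'\equiv\tau}\omega_0(\tau')$.

**Proposition 2.**

1. If $\tau\equiv\tau'$, then $|q\cdot\tau-q\cdot\tau'|\le\omega(\tau)$ for every $q$.
2. $\omega(uu')\ge\lambda_{u'}\omega(u)+\omega(u')$.
3. If $\tau$ has length $n$, then $\omega(\tau)\le\varepsilon\lambda^nn^2$.
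4. If all $\lambda_a$ are equal, then $\omega=\omega_0$. If they equal $1$, this is $\varepsilon$ times the number of concurrent pairs.

*Proof.* (1) Following [5], we prove the bound with $\omega_0$ by induction. A trace equivalent to $\tau a$ has the form $uau'$, where $uu'\equiv\tau$ and $u'$ consists of at most $d$ events concurrent with the displayed $a$. Move $a$ to the end. A swap followed by $i$ actions moves the last state by at most $\varepsilon\mu^i$. Replacing $uu'$ by $\tau$ then moves it by at most $\lambda_a\omega_0(\tau)$.

(2) By Proposition 1(ii), prefixing $u$ cannot decrease $d$ or $\mu$ for any event of $u'$. Unrolling the recursion gives the inequality for $\omega_0$. Now maximize over the classes of $u$ and $u'$.

(3) Position $j$ contributes at most $\lambda^{n-j}\cdot\varepsilon n\lambda^j$.

(4) Let $\mu$ be the common constant. An event $e$ in position $\mathrm{pos}(e)$ with $\mathrm{pred}(e)$ predecessors has $d=\mathrm{pos}(e)-1-\mathrm{pred}(e)$. Hence
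$$\omega_0(\tau)=\varepsilon\sum_e\sum_{i=1}^{\mathrm{pos}(e)-1}\mu^{n-1-i}-\varepsilon\sum_e\sum_{i=1}^{\mathrm{pred}(e)}\mu^{n-1-i}.$$
The first term depends only on $n$ and the second only on $\prec$. For $\mu=1$, the recursion counts each concurrent pair once. ∎

**Example 2.** In Example 1 all $\lambda_a$ can be taken to be $1$. The actions $a,b$ are $\varepsilon$-independent exactly when $\varepsilon\ge1$. The action $c$ is independent of neither, because it resets the counters.

Take $h=1$ and $T=3m$. For $\varepsilon\ge1$, the valid traces of length $T$ form one class, to which [5] assigns radius at least $T/3$. For $\varepsilon<1$, that algorithm keeps all $2^{T/3}$ of these traces.

## 4 Covering the effects of $\varepsilon$-equivalent traces

For a class $C$, let $q\cdot C=\{q\cdot\tau:\tau\in C\}$. We cover this set first in an arbitrary norm, and then more economically in a smooth one.

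### 4.1 Arbitrary norms

Fix $1\le K<\infty$, and put $s=1+\lfloor T/(4K)\rfloor$ and $\Delta=\lceil s/k\rceil$. The *record* of a trace $\tau$ of length $t\le T$ consists of the numbers
$$\lfloor\#_a\tau(0,is]/\Delta\rfloor,\qquad a\in A,\quad 1\le i\le t/s.$$

**Lemma 1.** Traces of a given length $t\le T$ have at most $2^{8kK}$ records. If $\tau\equiv\tau'$ have the same record, then $|q\cdot\tau-q\cdot\tau'|\le\varepsilon_TT^2/K$ for every $q$.

*Proof.* Let $j=\lfloor t/s\rfloor\le4K$. The successive increments of a record are $kj$ nonnegative integers with sum at most $js/\Delta\le kj$. So there are at most $\binom{2kj}{kj}\le2^{8kK}$ records.

Let $I_l$ and $I'_l$ be the sets of the first $l$ events of $\tau$ and $\tau'$. Equality of the records gives
$$|I_{is}\setminus I'_{is}|\le k(\Delta-1)\le s-1.$$
Suppose $e$ precedes $e'$ in $\tau$ and follows it in $\tau'$. Let $l$ be the position of $e'$ in $\tau$, and $l'$ the position of $e$ in $\tau'$. If $l\le l'$, then $e\in I_{l-1}\setminus I'_{is}$ for $i=\lfloor(l-1)/s\rfloor$. This leaves at most $2(s-1)$ choices of $e$ for each $e'$. The case $l'<l$ is symmetric.

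Thus $\mathrm{inv}(\tau,\tau')\le4(s-1)T\le T^2/K$. Each swap moves the last state by at most $\varepsilon_T$, so Proposition 1(i) finishes the proof. ∎

### 4.2 A sparse random simulation

In the rest of this section the actions are Lipschitz and the norm is $(p,S)$-smooth. Fix integers $N\ge2$ and $D\ge1$ with $N^D\ge T$. Choose one trace in every class, and write $\bar u$ for the one equivalent to $u$.

Let $\tau$ have length $n\le T$. We build a tree whose nodes $v$ carry factors $u_v$ of $\tau$, with $\tau$ at the root. A node is a leaf if $\omega(u_v)=0$. Otherwise its $N$ children split $u_v$ into consecutive, possibly empty, factors of length at most $\lceil\mathrm{len}(u_v)/N\rceil$. Since $\omega$ vanishes on traces of length at most one, internal nodes have depth at most $D-1$.

Let $\Lambda_v$ be the product of the Lipschitz constants of the actions following $u_v$ in $\tau$. For a parameter $\theta>0$, put
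$$w_v=\Lambda_v\,\omega(u_v),\qquad \pi_v=\min\{1,\theta w_v\}.$$
By Proposition 2(2), the weights $w$ of the children of $v$ sum to at most $w_v$. Let $\hat\pi_v$ be the value of $\pi$ at the parent of $v$, with $\hat\pi_v=1$ at the root. Then $\eta_v=\pi_v/\hat\pi_v$ lies in $(0,1]$ at every internal node. Give these nodes independent Bernoulli variables $\chi_v$ with means $\eta_v$.

We define random maps $Y_v$ on states. At a leaf, $Y_v(y)=y\cdot\bar u_v$. At an internal node with children $v_1,\dots,v_N$,
$$Z_v=Y_{v_N}\circ\dots\circ Y_{v_1},\qquad Y_v(y)=y\cdot\bar u_v+\frac{\chi_v}{\eta_v}\bigl(Z_v(y)-y\cdot\bar u_v\bigr).$$
By induction, all states in this formula after the actions are applied have the location of $y\cdot u_v$.

Because the actions are nonlinear, $Y_v(y)$ need not have mean $y\cdot u_v$. The next lemma replaces unbiasedness by an inequality that survives composition. Put $E_v=0$ at leaves, and at internal nodes put
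$$E_v=\Gamma\Bigl[\Bigl(\sum_iE_{v_i}^p\Bigr)^{1/p}+\pi_v^{1/p}/\theta\Bigr].\tag{3}$$

**Lemma 2.** For every node $v$ and all states $x,y$ with the same location,
$$\Lambda_v^p\,\mathbb E|Y_v(y)-x\cdot u_v|^p\le(\Lambda_v\lambda_{u_v}|y-x|)^p+\hat\pi_v^{\,p-1}E_v^p.$$

*Proof.* We use induction from the leaves.

**Base.** At a leaf, $Y_v(y)=y\cdot u_v$ by Proposition 2(1). The claim is then the Lipschitz bound.

**Induction.** We have
$$\Lambda_{v_N}=\Lambda_v,\qquad\Lambda_{v_{i-1}}=\Lambda_{v_i}\lambda_{u_{v_i}},\qquad\Lambda_{v_1}\lambda_{u_{v_1}}=\Lambda_v\lambda_{u_v}.$$
The maps of the children are independent. Apply the hypothesis to each child in turn, conditioning on the earlier ones. This gives
$$\Lambda_v^p\,\mathbb E|Z_v(y)-x\cdot u_v|^p\le(\Lambda_v\lambda_{u_v}|y-x|)^p+\zeta^p,\qquad\zeta^p:=\pi_v^{p-1}\sum_iE_{v_i}^p.\tag{4}$$
If $\pi_v=1$, then $\hat\pi_v=1$ and $Y_v=Z_v$, and we are done.

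Otherwise $w_v=\pi_v/\theta$. Use (4) with $x=y$, Proposition 2(1) and Minkowski's inequality to get
$$\Lambda_v\bigl(\mathbb E|Z_v(y)-y\cdot\bar u_v|^p\bigr)^{1/p}\le\zeta+w_v.\tag{5}$$
Given $Z_v(y)$, the difference
$$Y_v(y)-Z_v(y)=(\chi_v/\eta_v-1)\bigl(Z_v(y)-y\cdot\bar u_v\bigr)$$
has mean zero. Smoothness together with (4), (5) and (1) yields
$$\begin{aligned}
\Lambda_v^p\,\mathbb E|Y_v(y)-x\cdot u_v|^p-(\Lambda_v\lambda_{u_v}|y-x|)^p
&\le\zeta^p+S\,\mathbb E|\chi_v/\eta_v-1|^p\,(\zeta+w_v)^p\\
&\le\Gamma^p\eta_v^{1-p}(\zeta+w_v)^p.
\end{aligned}$$
By (3), $\Gamma(\zeta+w_v)=\pi_v^{1-1/p}E_v$. So the last expression equals $\hat\pi_v^{\,p-1}E_v^p$. ∎

### 4.3 Covers in smooth norms

**Lemma 3.** Put $c_0=3D\Gamma^D$. Let $C$ be a class of traces of length $n\le T$, let $q$ be a state, and let $\rho>0$. Then $q\cdot C$ is covered by at most $\exp(6kNDg\ln(T+1))$ balls of radius $\rho$, where
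$$g=\min\Bigl\{\bigl(c_0\,\omega(C)/\rho\bigr)^{p'},\ \bigl(c_0\,\varepsilon\lambda^nn^2/\rho\bigr)^{\alpha}\Bigr\}.$$

*Proof.* If $\omega(C)=0$, the set is a point. Otherwise choose $\theta=g/\omega(C)$ if the first term attains the minimum, and $\theta=g^2/(\varepsilon\lambda^nn^2)$ if not. In both cases
$$c_0\,g^{1/p}/\theta=\rho.\tag{6}$$

Fix $\tau\in C$ and build its tree. We claim that at every depth
$$\sum_v\pi_v\le g.\tag{7}$$
For the first choice of $\theta$, this holds because the weights at one depth sum to at most $\omega(C)$. For the second, Proposition 2(3) gives $w_v\le\varepsilon\lambda^n\mathrm{len}(u_v)^2$. Hence $\pi_v\le\sqrt{\theta w_v}\le g\,\mathrm{len}(u_v)/n$, and the lengths sum to at most $n$.

*The error is small.* Let $X_i=(\sum_vE_v^p)^{1/p}$, summed over the nodes of depth $i$. By (3), (7) and Minkowski's inequality,
$$X_i\le\Gamma(X_{i+1}+g^{1/p}/\theta),\qquad X_D=0.$$
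So $E_{\rm root}\le D\Gamma^Dg^{1/p}/\theta=\rho/3$ by (6). Lemma 2 with $x=y=q$ and Markov's inequality show that $|Y_{\rm root}(q)-q\cdot\tau|>\rho$ has probability at most $1/3$.

*Few nodes matter.* Call an internal node *active* if $\chi=1$ at that node and at all its ancestors. This has probability $\pi_v$. By (7), the expected number of active nodes is at most $Dg$, so the number exceeds $3Dg$ with probability at most $1/3$. Some outcome therefore has error at most $\rho$ and at most $3Dg$ active nodes.

*Counting.* List the active nodes of this outcome in depth-first order. For each one, write down the action counts of its $N$ children and which children are active.

Given $C$, this list determines the classes at all active nodes and their children, by Proposition 1(ii). It also determines their values $\Lambda_v$, and hence the $\eta_v$ of the active nodes. At an inactive root, or an inactive child of an active node, $Y_v(y)=y\cdot\bar u_v$ depends only on the class. So $Y_{\rm root}(q)$ is determined by $q$, $C$, $\theta$ and the list, with no further knowledge of $\tau$.

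Each entry has at most $(2(T+1)^k)^N$ values. The number of lists of length at most $3Dg$ is thus at most
$$\bigl(1+(2(T+1)^k)^N\bigr)^{3Dg}\le(T+1)^{6kNDg}.$$
The states they determine are the centers of the required balls. ∎

## 5 Reachability at fixed $\varepsilon$

### 5.1 Merging rules

The algorithm discards a trace when a stored trace of the same length *absorbs* it. A rule specifies when this happens, and gives a radius $\mathrm{rad}(\tau)$ that depends only on the class of $\tau$. Below, $q_0$ is the center of the current initial ball.

**Rule I** (any discrepancy functions, $1\le K<\infty$). A trace absorbs every equivalent trace with the same record. The radius is
$$\mathrm{rad}(\tau)=\beta^{\mathrm{len}(\tau)}(\delta)+\varepsilon_TT^2/K.$$

**Rule II** (Lipschitz actions, $F,K\in[1,\infty]$ not both infinite). Put
$$\mathrm{tol}(u)=\frac{\omega(u)}F+\frac{\varepsilon\lambda^{\mathrm{len}(u)}\,T\,\mathrm{len}(u)}K,\qquad\mathrm{rad}(\tau)=\lambda_\tau\delta+\mathrm{tol}(\tau).$$
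Let $n_t$ be the largest power of two dividing $t$. Write a trace of length $t$ as $\sigma u$ with $\mathrm{len}(u)=n_t$. It is absorbed by $\sigma u'$ if
$$u'\equiv u\quad\text{and}\quad|q_0\cdot\sigma u-q_0\cdot\sigma u'|\le\mathrm{tol}(u)/L.$$

With a common Lipschitz constant and $K=\infty$, Rule II has exactly the radius of [5] with the reordering term divided by $F$. In general, Proposition 2(2) and $\lambda\ge1$ give
$$\mathrm{tol}(uu')\ge\lambda_{u'}\mathrm{tol}(u)+\mathrm{tol}(u').\tag{8}$$

### 5.2 The algorithm and its guarantees

**Algorithm 1.** *Input:* $\Theta,T,\varepsilon$, a rule, and $\delta>0$ (or $\delta=0$ if $\Theta$ is finite).

1. Choose a finite set $Q_0\subseteq\Theta$ with $\Theta\subseteq\mathcal B_\delta(Q_0)$.
2. For each $q_0\in Q_0$, let $R_0(q_0)$ contain the empty trace, and let $R_1(q_0),\dots,R_T(q_0)$ be empty.
3. For each $q_0$, each $t=1,\dots,T$ in order, each $\tau\in R_{t-1}(q_0)$ and each $a\in A$:
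   - if $\mathcal B_{\mathrm{rad}(\tau)}(q_0\cdot\tau)$ meets $\mathit{guard}(a)$, form the *candidate* $\tau a$;
   - add the candidate to $R_t(q_0)$ unless a trace already there absorbs it.
4. Return the sets $O_t=\bigcup_{q_0\in Q_0}\bigcup_{\tau\in R_t(q_0)}\mathcal B_{\mathrm{rad}(\tau)}(q_0\cdot\tau)$.

Last states are stored with their traces, so each stored trace causes at most $k$ guard tests and $k$ evaluations of actions. With a common Lipschitz constant, $\omega$ is computed by (2). Otherwise one maximizes (2) by dynamic programming over the at most $(T+1)^k$ classes of prefixes.

Fix $q_0$. We define a partial map $\mathrm{rep}$ from traces to stored traces. The empty trace represents itself. If the candidate $\mathrm{rep}(\tau)a$ is formed, then $\mathrm{rep}(\tau a)$ is that candidate if it is stored, and otherwise the first stored trace that absorbs it.

**Lemma 4.** If $\mathrm{rep}(\tau)$ is defined, then $\mathrm{rep}(\tau)\equiv\tau$, and
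$$|q\cdot\tau-q_0\cdot\mathrm{rep}(\tau)|\le\mathrm{rad}(\tau)\qquad\text{for all }q\in\mathcal B_\delta(q_0).$$

*Proof.* Equivalence follows by induction. The term of $\mathrm{rad}(\tau)$ involving $\delta$ bounds $|q\cdot\tau-q_0\cdot\tau|$. It remains to bound $|q_0\cdot\tau-q_0\cdot\mathrm{rep}(\tau)|$ by the other term.

*Rule I.* Equivalent traces with equal records still have equal records after the same action is appended, since new entries depend only on total counts. So $\tau$ and $\mathrm{rep}(\tau)$ have the same record, and Lemma 1 applies.

*Rule II.* Let $\tau=a_1\dots a_t$ and $\sigma_i=\mathrm{rep}(\tau(0,i])$, and put $n_0=\infty$. For $j\le i<j+n_j$ with $i\le t$, we claim that
$$\sigma_i=\sigma_ju\quad\text{for some }u\equiv\tau(j,i].\tag{9}$$
This is clear for $i=j$. For larger $i$ in this range we have $n_i\le i-j$. An absorption at time $i$ replaces only the last $n_i$ actions, and replaces them by an equivalent trace. So (9) follows by induction on $i$.

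Now take any $i\ge1$ and let $j=i-n_i$. Since $n_j\ge2n_i$, we can apply (9) at time $i-1$. It shows that the last $n_i$ actions of the candidate $\sigma_{i-1}a_i$ form a trace equivalent to $\tau(i-n_i,i]$. Therefore $d_i=|q_0\cdot\tau(0,i]-q_0\cdot\sigma_i|$ satisfies
$$d_i\le\lambda_{a_i}d_{i-1}+\mathrm{tol}(\tau(i-n_i,i])/L.$$
Unrolling gives
$$d_t\le\frac1L\sum_{i=1}^t\lambda_{\tau(i,t]}\,\mathrm{tol}(\tau(i-n_i,i]).$$
The factors with a given value of $n_i$ are disjoint. By (8) and $\mathrm{tol}\ge0$, their terms sum to at most $\mathrm{tol}(\tau)$. There are at most $L$ values of $n_i$, so $d_t\le\mathrm{tol}(\tau)$. ∎

**Theorem 1 (Soundness).** Under either rule and in any norm, $\mathsf{Reach}(\Theta,t)\subseteq O_t$ for $0\le t\le T$.

*Proof.* Take a valid execution from $q$, and choose $q_0\in Q_0$ with $q\in\mathcal B_\delta(q_0)$. Suppose $\mathrm{rep}$ is defined on a prefix $\tau$ of its trace. By Lemma 4, the ball of $\mathrm{rep}(\tau)$ contains $q\cdot\tau$. It therefore meets the guard of the next action $a$, so $\mathrm{rep}(\tau a)$ is defined. By induction $\mathrm{rep}$ is defined on the whole trace, and Lemma 4 places the last state in $O_t$. ∎

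**Theorem 2 (Precision).** Fix any $\varepsilon>0$, and let $r$ bound the radii of the stored traces.

(i) $O_t\subseteq\mathcal B_r(\mathsf{Reach}^r(\Theta,t))$ for $t\le T$. If guards depend only on locations, the center of every returned ball is reachable, and $O_t\subseteq\mathcal B_r(\mathsf{Reach}(\Theta,t))$.

(ii) For arbitrary closed guards and any $r'>0$, we have $O_t\subseteq\mathcal B_{r'}(\mathsf{Reach}(\Theta,t))$ for all $t\le T$, provided $\delta$ is small enough and the parameters of the rule are large enough.

*Proof.* Every prefix of a stored trace is stored, and each extension passed the guard test. So the execution of a stored trace from $q_0\in\Theta$ is $r$-valid. This proves (i).

For (ii), the radii tend to zero uniformly as $\delta\to0$ and $F,K\to\infty$. Suppose the claim fails. By (i) there are numbers $r_i\to0$, $r_i$-valid executions, and points $y_i$ within $r_i$ of their last states but outside the $r'$-neighborhood of the corresponding reach set.

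Pass to a subsequence on which the trace is a fixed $\tau$ and the initial states converge to some $q\in\Theta$. The actions are continuous and the guards are closed, so the execution of $\tau$ from $q$ is valid. But $y_i\to q\cdot\tau$, a contradiction. ∎

**Theorem 3 (Size).** Let $M$ be the largest number of traces from one class in any set $R_t(q_0)$.

(i) Under Rule I, in any norm, $M\le2^{8kK}$.

(ii) Under Rule II, in a Euclidean norm,
$$\ln M=O\bigl(k\min\{F^2,K^{2/3}\}\log^7T\bigr),$$
with an absolute implied constant.

(iii) Under Rule II, in a $(p,S)$-smooth norm,
$$\ln M\le k\min\{F^{p'},K^\alpha\}\,2^{O(\sqrt{\log T})},$$
with an implied constant depending only on $p$ and $S$.

*Proof.* Under Rule I, equivalent stored traces have different records. So (i) follows from Lemma 1.

For Rule II, let $M_t$ be the maximum at length $t$, so that $M_0=1$. Consider the stored traces $\sigma u$ in one class of length $t$, where $\mathrm{len}(u)=n_t$. There are at most $(T+1)^k$ choices for the action counts of $\sigma$. By Proposition 1(ii), each choice fixes the class of $\sigma$ and the class $C$ of $u$. Since $\sigma$ is stored, it then has at most $M_{t-n_t}$ values.

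Fix $\sigma$. The last states of the stored traces $\sigma u$ lie in $(q_0\cdot\sigma)\cdot C$ and are pairwise more than $\mathrm{tol}(u)/L$ apart. If $\mathrm{tol}(u)=0$, then $\omega(C)=0$ and there is at most one such trace. Otherwise a ball of radius $\rho=\mathrm{tol}(u)/(2L)$ contains at most one of these states. For this radius, the number $g$ of Lemma 3 is at most
$$g^*=\min\{(2c_0LF)^{p'},(2c_0LK)^\alpha\}.$$
Hence
$$\ln M_t\le\ln M_{t-n_t}+k(1+6NDg^*)\ln(T+1).$$
Passing from $t$ to $t-n_t$ removes one nonzero binary digit, so
$$\ln M\le kL(1+6NDg^*)\ln(T+1).$$

For (ii), take $N=2$ and $D=L$. Since $\Gamma=1$, we have $c_0=3L$ and $g^*\le36L^4\min\{F^2,K^{2/3}\}$.

For (iii), take $D=\lceil\sqrt L\rceil$ and $N=2^D$. Then $N$, $D$, $L$ and $c_0$ are all $2^{O(\sqrt{\log T})}$. ∎

**Example 3.** In Example 2, use a Euclidean norm with $\varepsilon=1$, $\delta=0$ and $K=\infty$. The valid traces of each length form at most two classes. Rule II therefore gives radius at most $T/(3F)$ with $\exp(O(F^2\log^7T))$ stored traces in total. The algorithm of [5] needs $2^{T/3}$ traces for any final radius below $T/3$.

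*Remark.* In applications, independence may be known only on an invariant set, as in the consensus example of [5]. In the Euclidean case it suffices that the hypotheses hold on a closed convex set of continuous parts that is preserved by all actions and contains those of $\Theta$. Follow each $Y_v$ by the nearest-point projection onto this set. For $x,y$ in the set, the projection cannot increase the left side of Lemma 2, and the remaining proofs are unchanged.

## 6 Limits on the effectiveness of reduction

A *black-box algorithm* may evaluate any action at any state, adaptively and with randomness. It knows the family from which its input is drawn. It has *precision $r$* if, on every system of the family, with probability at least $2/3$ it returns a set $O$ with
$$\mathsf{Reach}(\Theta,T)\subseteq O\subseteq\mathcal B_r(\mathsf{Reach}(\Theta,T)).$$
The set $O$ may be represented in any way.

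**Theorem 4 (Lower bound).** Let $1\le\nu\le\infty$. Put $p=\min\{\nu,2\}$ for finite $\nu$, and $p=1$ for $\nu=\infty$. For every integer $1\le m\le T/3$ there are $r>0$ and a family of systems over a finite-dimensional $\ell_\nu$ space with the following properties, for $\varepsilon=1$.

1. Each system has one initial state, three $1$-Lipschitz actions, and guards depending only on locations. Its valid traces of length $T$ form one class $C$.
2. $\omega(C)=16\,m^{1-1/p}\,r$ and $\varepsilon T^2\le576\,m^{2-1/p}\,r$.
3. Every black-box algorithm with precision $r$ makes at least $e^{m/8}/3$ evaluations in the worst case.

*Proof.* Choose unit vectors $f_0,\dots,f_{m-1}$ with $|\sum_jz_jf_j|\ge\|z\|_p$ for all $z\in\mathbb R^m$. For $\nu\le2$, take the standard basis. For $\nu>2$, index $2^m$ coordinates by the sign vectors $\mathbf s\in\{\pm1\}^m$ and let $f_j$ have coordinates $2^{-m/\nu}\mathbf s_j$. For finite $\nu$, the inequality holds because the $L^\nu$ norm of $\sum_jz_j\mathbf s_j$ under uniform signs is at least its $L^2$ norm. For $\nu=\infty$ it is an equality.

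Use Example 1 with
$$h=\lfloor T/(3m)\rfloor,\qquad r=h^2m^{1/p}/16.$$
The $m$ rounds finish by time $T$, and property 1 holds for every $\varphi$. Each round has $h^2$ concurrent pairs, so $\omega(C)=mh^2$. Together with $T\le6mh$, this gives property 2.

For $z\in\{0,1\}^m$, run round $j$ as $a^hb^hc$ if $z_j=0$, and as $b^ha^hc$ if $z_j=1$. Just before $\varphi$ is applied, the continuous part is $x_z=h^2\sum_jz_jf_j$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Greedy selection gives a set $\mathcal Z\subseteq\{0,1\}^m$ of at least $e^{m/8}$ vectors with pairwise Hamming distances above $m/4$. For distinct $z,z'\in\mathcal Z$,
$$|x_z-x_{z'}|\ge h^2(m/4)^{1/p}\ge4r.$$

The family consists of the *null system*, with $\varphi=0$, and one system for each $z\in\mathcal Z$, with
$$\varphi_z(x)=\max\{0,\,2r-|x-x_z|\}\,f_0.$$
These maps are $1$-Lipschitz and are nonzero on pairwise disjoint sets. At time $T$, the null system reaches only the continuous part $0$, while system $z$ reaches $2rf_0$. No output is correct for both.

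Suppose an algorithm makes at most $W$ evaluations, and run it on the null system. Each evaluation would have a different answer in at most one system $z$. So for some $z\in\mathcal Z$, the probability that any answer would differ is at most $W/|\mathcal Z|$. With the same random choices, the two runs otherwise return the same output.

An output correct for the null system must have probability at least $2/3$ there, and at most $1/3$ in system $z$. Hence $W/|\mathcal Z|\ge1/3$. ∎

For $1<\nu<\infty$, take
$$m=\bigl\lfloor\min\{(F/32)^{p'},\ (K/1152)^\alpha,\ T/3\}\bigr\rfloor,$$
provided this is at least $1$. Property 2 gives $\omega(C)/F+\varepsilon T^2/K\le r$. Any algorithm matching the precision of Rule II therefore needs $e^{m/8}/3$ evaluations. These are the lower bounds in the first two rows of the table.

For $\nu\in\{1,\infty\}$, the choice $m=\lfloor\min\{K/576,T/3\}\rfloor$ gives the last row. The choice $m=\lfloor T/3\rfloor$ shows that precision $\omega(C)/16$ already requires $\exp(\Omega(T))$ evaluations. So Theorem 3(ii) cannot extend to arbitrary norms.

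## 7 Conclusion

Approximate partial order reduction can be made arbitrarily precise without shrinking its independence relation. For a fixed number of Lipschitz actions in a Euclidean norm, any constant-factor reduction of the reordering radius costs quasi-polynomially many executions per class. In $\ell_1$ and $\ell_\infty$ it can cost exponentially many.

The results are asymptotic, and we have not evaluated the algorithm experimentally. As in [5], the number of classes and the size of the initial cover may themselves be large. It remains open whether polynomially many executions per class suffice in the Euclidean case for fixed $k$ and $F$, and what the optimal dependence on $k$ is.
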